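\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\one}{\mathbf 1}

\title{Stable Muon$^p$: Fractional Spectral Powers\\ at One Matrix Product per Bit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Muon$^p$ optimizer of Dong and Sawin turns a gradient $G=USV^\top$ into the update $US^pV^\top$. They prove that for rational $p\in(0,1)$ this update is the limit, in exact arithmetic, of a bivariate polynomial recurrence. We show that such recurrences cannot reach irrational exponents, and that each of them needs exponentially many steps to deliver $n$ bits in the worst case. We then give a different multiplication-only algorithm for every \emph{real} $p\in(0,1)$. It uses $n+O(\sqrt n\log n)$ matrix products and tolerates an arbitrary matrix error of relative size $2^{-n}/n^{O(1)}$ in every operation. Its output is the exact spectral power of a matrix within $2^{-n}$ of $G$, for every $G$ of norm at most one, whatever its shape, rank or condition number. Both resources are optimal to leading order: any multiplication-only algorithm with this guarantee needs $n-O(1)$ products and operations accurate to $O(2^{-n})$.
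\end{abstract}

\section{Introduction}

Spectral optimizers are practical because their updates can be formed from matrix products in low precision. Muon \cite{muon} forms the polar factor $UV^\top$ of a gradient $G=USV^\top$ in this way. Dong and Sawin \cite{ds} extend the approach to $US^pV^\top$. Their main theorem supplies, for each rational $p\in(0,1)$, an odd polynomial $f$ such that the sequence $x_0=y$, $x_{k+1}=f(x_k,y)$ tends to $y^p$ for all $y\in(0,1]$.

That theorem gives no rate and does not address rounding. Faster polynomial iterations of Newton type exist for rational exponents, but they have been found to be unstable, and recent work turns to QR factorizations for this reason \cite{freon}. Must a multiplication-only method choose between speed and stability?

We show that asymptotically it need not. A single algorithm attains, to leading order, both the smallest number of products possible in exact arithmetic and the lowest working precision possible with any number of products (Theorems~\ref{main} and~\ref{lower}). It is backward stable, up to a factor polylogarithmic in the precision. To our knowledge, neither the sharp product count nor backward stability was previously known for a multiplication-only computation of $US^pV^\top$, even for $p=1/2$.

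\paragraph{Contributions.}
\begin{itemize}
\item We prove that a fixed bivariate recurrence exists only for rational $p=a/b$, and that it needs $\Omega(2^{(a-p)n})$ steps to reach backward error $2^{-n}$.
\item For every real $p\in(0,1)$ we reach backward error $2^{-n}$ with $(1+o(1))n$ products.
\item We prove that this algorithm loses only $O(\log n)$ bits to errors in the matrix operations. The errors may be adversarial and need not share singular vectors with $G$.
\item We prove matching lower bounds on products and on precision.
\end{itemize}

\section{Stable Muon$^p$: real spectral powers at optimal cost}

\paragraph{Motivation:}
Fix $p\in(0,1)$ and write $P(G)=US^pV^\top$. All norms are operator norms. Implied constants depend only on $p$ unless we say otherwise. The map $P$ is a bijection on real $d_1\times d_2$ matrices, and we call
\[ \norm{P^{-1}(Y)-G} \]
the \emph{backward error} of an output $Y$. Since $P(G)$ is a steepest-descent direction for the Schatten $(1+1/p)$-norm \cite{ds}, a small backward error means that $Y$ is an exact steepest-descent direction for a nearby gradient.

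\paragraph{The computational problem:}
A \emph{program} is a fixed finite list of operations that starts from its input and from identity matrices. An operation is a transpose, a product $AB$, or a linear combination $aA+bB$ with precomputed real coefficients. In a run at \emph{rounding level} $u$, an adversary may add to each product any matrix of norm at most $u\norm A\norm B$, and to each linear combination any matrix of norm at most $u(|a|\norm A+|b|\norm B)$. Barring overflow and underflow, floating-point arithmetic with unit roundoff $u_0$ is of this kind with $u=O(d^2u_0)$, where $d=\max(d_1,d_2)$ \cite{asna}.

\begin{theorem}[Real powers, stably, at one product per bit]\label{main}
Let $p\in(0,1)$ be real. There is a constant $C$ such that, for every integer $n\ge C$, some program with at most
\[ n+C\sqrt n\log n \]
products and $Cn\log n$ linear combinations has the following property. For every real matrix $G$ of any size with $\norm G\le1$, every run at rounding level $2^{-n}n^{-C}$ returns
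\[ Y=P(G+E)\qquad\text{for some $E$ with }\norm E\le 2^{-n}. \]
In exact arithmetic the output is $Uq(S)V^\top$ for an odd polynomial $q$.
\end{theorem}

Thus $n+O(\log n+\log d)$ mantissa bits suffice. All proofs are in the appendix.

\paragraph{Review of the Muon$^p$ formulation:}
For $p=a/b$ in lowest terms, the polynomials of \cite{ds} have the form $f(x,y)=x+(y^a-x^b)g(x,y)$. On a small singular value $y$ a step moves $x$ by only $O(y^a)$, while the distance to be covered is about $y^p$. No choice of $g$ repairs this.

\begin{lemma}[Fixed bivariate recurrences are exponentially slow]\label{nogo}
Let $f$ be a real polynomial such that the sequence $x_0=y$, $x_{k+1}=f(x_k,y)$ tends to $y^p$ for all $y\in(0,1]$. Then $p$ is rational, say $p=a/b$ in lowest terms. Moreover, there is $c_f>0$ such that for every $N\ge1$ the iterate $x_N$ has backward error at least $c_fN^{-1/(a-p)}$ for some $y\in(0,1]$.
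\end{lemma}

For example, every fixed recurrence for $p=1/3$ needs $\Omega(2^{2n/3})$ steps to match Theorem~\ref{main}.

\paragraph{Our algorithm (introduction):}
We carry three matrices between steps instead of two, and we let the polynomials depend on the step and on $n$. We start from the classical resolvent integral for fractional powers. Put $c_p=\frac2\pi\cos\frac{\pi p}2$ and
\begin{equation}\label{integral}
R_\tau(G)=G(G^\top G+\tau^2I)^{-1},\qquad P_{[a,b]}(G)=c_p\int_a^b\tau^pR_\tau(G)\,d\tau .
\end{equation}
Then $P=P_{[0,\infty]}$, because $\int_0^\infty\tau^p(1+\tau^2)^{-1}d\tau=1/c_p$. We accumulate this integral from large $\tau$ to small $\tau$.

Forming $G^\top G+\tau^2I$ for small $\tau$ would cost half of the available bits. We work with the graph of $G$ instead. Write $W=[X;Z]$ for a $d_1\times d_2$ block $X$ stacked on a $d_2\times d_2$ block $Z$. We say that $W$ \emph{represents $G$ at scale $s$} if $Z$ is invertible and $G=sXZ^{-1}$. For $0<t\le1/2$ define
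\[ N_t(W)=[X;\,tZ]\,(X^\top X+t^2Z^\top Z)^{-1/2},\qquad D_t(W)=Xf_t(X^\top X)Z^\top, \]
where
\[ f_t(v)=c_p\int_t^1\frac{\tau^p\,d\tau}{v+\tau^2(1-v)}\qquad(0\le v\le1). \]

\begin{lemma}[Changing scale]\label{frame}
Let $W$ represent $G$ at scale $s$. Then $N_t(W)$ has orthonormal columns and represents $G$ at scale $ts$. If $W$ has orthonormal columns, then $P_{[ts,s]}(G)=s^pD_t(W)$.
\end{lemma}

\paragraph{First key fact (errors in the graph are harmless):}
Rounding changes the represented matrix at each step, so the pieces of the integral are evaluated at different matrices $G_k$. Their sum is nevertheless the power of a single matrix close to $G$. Let $\Pi_s(G)$ be the orthogonal projector onto the column space of $[G;sI]$, and let $\dist_s(G,G')=\norm{\Pi_s(G)-\Pi_s(G')}$.

\begin{theorem}[Backward stability across scales]\label{stability}
Let $n$ be sufficiently large, $\eta=2^{-n}$ and $\gamma=\eta/n^2$. Let $1=s_0>s_1>\dots>s_J=\eta$ with $J\le n$. Suppose that $G_0=G$ has norm at most $1$, that $\dist_{s_k}(G_k,G_{k+1})\le\gamma s_k^{-p}$ for $0\le k<J$, and that
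\begin{equation}\label{sum}
\Big\|Y-P_{[1,\infty]}(G)-\sum_{k=0}^{J-1}P_{[s_{k+1},s_k]}(G_k)\Big\|\le\eta .
\end{equation}
Then $\norm{P^{-1}(Y)-G}=O(n\eta)$.
\end{theorem}

\paragraph{Second key fact (long steps are cheap):}
Fix $n$. We say that a program computes a map $\Phi$ on a set $\mathcal D$ \emph{with loss $K\ge1$} if the following holds for all $M\in\mathcal D$ and all $\delta$ with $4^{-n}\le\delta\le1/K$: every run at rounding level $\delta$, on any input within $\delta$ of $M$, returns a result within $K\delta$ of $\Phi(M)$. The perturbed input need not lie in $\mathcal D$.

\begin{theorem}[Computing one step]\label{step}
There is a constant $C_0\ge1$ such that the following holds for $n\ge4$, integers $1\le m\le n$, and $t=2^{-m}$. A single program with $m+O(\sqrt m\log n+\sqrt n)$ products and $O(n)$ linear combinations has two outputs, which compute with loss $(2^mn)^{C_0}$:
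\begin{enumerate}
\item the map $N_t$ on the set of $W$ with $\frac12I\preceq W^\top W\preceq2I$;
\item the map $D_t$ on the set of $W$ with $W^\top W=I$.
\end{enumerate}
In addition, $[G;I](I+G^\top G)^{-1/2}$ and $P_{[1,\infty]}(G)$ can be computed on $\{\norm G\le1\}$ with $O(\sqrt n)$ products, $O(n)$ linear combinations and loss $n^{C_0}$.
\end{theorem}

\paragraph{Our algorithm (conclusion):}
A step that descends $m$ binary scales costs about $m$ products and loses $O(m+\log n)$ bits. Short steps waste products on the overhead, and long steps waste precision. The factor $s_k^{-p}$ in Theorem~\ref{stability} resolves the conflict: after descending $\ell$ scales we have $p\ell$ bits to spare. The step lengths can therefore grow geometrically, and $O(\log n)$ steps suffice. This gives Algorithm~\ref{algo}. Run with parameter $n+\lceil2\log_2n\rceil$, it is the program of Theorem~\ref{main}.

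\begin{algorithm}[t]
\caption{Stable Muon$^p$ update. All matrix functions are evaluated by the programs of Theorem~\ref{step}. The schedule does not depend on $G$.}\label{algo}
\begin{algorithmic}[1]
\State \textbf{Input}: $G$ with $\norm G\le1$, parameter $n$.
\State \textbf{Initialize} $W\gets[G;I](I+G^\top G)^{-1/2}$,\quad $Y\gets P_{[1,\infty]}(G)$,\quad $\ell\gets0$
\While{$\ell<n$}
\State $m\gets\min\{1+\lfloor p\ell/(2C_0)\rfloor,\ n-\ell\}$,\quad $t\gets2^{-m}$
\State $(W,\,Y)\gets\big(N_t(W),\ Y+2^{-p\ell}D_t(W)\big)$
\State $\ell\gets\ell+m$
\EndWhile
\State \Return $Y$
\end{algorithmic}
\end{algorithm}

\paragraph{Key ideas in the proofs of Theorems~\ref{stability} and~\ref{step}.}
The distance between two graphs equals, after scaling, the distance between two resolvents. The resolvent identity then shows that $Y-P(G)$ has size $O(\eta a^{p-1})$ on the singular directions of $G$ above $a$. The map $P^{-1}$ has slope of order $a^{1-p}$ at the corresponding point, so each dyadic range contributes $O(\eta)$ to the backward error.

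For Theorem~\ref{step}, a quadratic map multiplies small eigenvalues of a Gram matrix by almost $4$ per product. The time an eigenvalue takes to leave a neighborhood of zero reveals its logarithm, roughly. One rough logarithm preconditions all real powers at once, so the expensive part of the computation is shared by $N_t$ and $D_t$.

\section{Explicit polynomial construction}

\paragraph{Smooth factors.}
Let $\mathcal I$ be a fixed compact interval. We call a function $g\in C^n(\mathcal I)$, which may depend on $n$, \emph{regular} if $|g^{(j)}|\le\Lambda(\Lambda n)^j$ for $0\le j\le n$, with $\Lambda$ independent of $n$. By Cauchy's estimates, a fixed function analytic near $\mathcal I$ is regular. Regular functions can be evaluated by the Paterson--Stockmeyer method \cite{ps} in the Chebyshev basis.

\begin{lemma}[Regular functions]\label{regular}
If $g$ is regular, then $A\mapsto g(A)$ can be computed on symmetric matrices with spectrum in $\mathcal I$ with $O(\sqrt n)$ products, $O(n)$ linear combinations and loss $n^{O(1)}$. The constants depend on $\mathcal I$ and $\Lambda$.
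\end{lemma}

\paragraph{Singular factors.}
Put $\alpha=(1-p)/2$. The only ill-conditioned functions we need are two inverse powers of one matrix. We obtain both from the orbit of
\begin{equation}\label{logistic}
\boxed{\;x_{j+1}=\lambda x_j(1-x_j),\qquad\lambda=4(1-1/n).\;}
\end{equation}
Taking $\lambda$ slightly below $4$ costs $O(1)$ extra products and stops the orbit from returning too close to zero.

\begin{lemma}[Inverse powers]\label{powers}
Let $n\ge4$ and $1\le m\le n$. The pair $(A^{-1/2},A^{-\alpha})$ can be computed on symmetric matrices with spectrum in $[4^{-m}/2,\,2]$ with $m+O(\sqrt m\log n+\sqrt n)$ products, $O(n)$ linear combinations and loss $(2^mn)^{O(1)}$.
\end{lemma}

\paragraph{Combining the factors.}
The function $f_t$ varies on every scale between $t^2$ and $1$. The next identity confines this behavior to powers of a single linear function.

\begin{lemma}[Splitting formula]\label{split}
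There are regular functions $g_1,g_2,g_3$ on $[0,1]$ such that, for all $0<t\le1/2$ and $v\in[0,1]$, with $a=v+t^2(1-v)$,
\begin{equation}\label{splitting}
\boxed{\;f_t(v)=t^{1+p}a^{-1}g_1(v/a)-g_1(v)+a^{-\alpha}g_2(v/a)\,g_3(v).\;}
\end{equation}
\end{lemma}

\section{Stable Muon$^p$ analysis}

\paragraph{Optimality.}
The gap between Theorem~\ref{main} and the best possible program is at most $O(\sqrt n\log n)$ products and $O(\log n)$ bits.

\begin{theorem}[Lower bounds]\label{lower}
Let $n$ be sufficiently large and fix any matrix size. Suppose that a program with $M$ products has backward error at most $2^{-n}$ for every $G$ with $\norm G\le1$ and every run at rounding level $u\ge0$. Then $M\ge n-O(1)$ and $u\le4\cdot2^{-n}$.
\end{theorem}

\paragraph{Forward error.}
A standard perturbation estimate turns backward error into forward error.

\begin{lemma}[Sensitivity]\label{perturb}
Let $\sigma$ be the smallest of the $\min(d_1,d_2)$ singular values of $G$, and let $E\ne0$. Then
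\[ \norm{P(G+E)-P(G)}=O\big(\norm E(\sigma+\norm E)^{p-1}\big). \]
In particular, this difference is always $O(\norm E^p)$.
\end{lemma}

The program of Theorem~\ref{main} therefore has forward error $O(2^{-n}(\sigma+2^{-n})^{p-1})$ without knowing $\sigma$. It reaches forward error $\varepsilon$ on the whole unit ball with $(1/p+o(1))\log_2(1/\varepsilon)$ products. The proof of Theorem~\ref{lower} shows that the constant $1/p$ is also optimal.

\paragraph{Limitations.}
Our bounds are asymptotic for fixed $p$, and the constants are not optimized. Lemma~\ref{regular} uses $O(\sqrt n)$ temporary matrices. We report no experiments, and we do not claim an advantage over the six-step bfloat16 recurrence of \cite{ds} at the coarse accuracy used there for training.

\section{Related work}

\paragraph{Fractional spectral updates.}
The closest work is \cite{ds}. Qi et al.\ \cite{qi} compute the cases $p=1/2$ and $p=1/4$ by coupled Newton--Schulz iterations. Shumaylov et al.\ \cite{freon} treat rational exponents given a lower bound on the singular values. Their polynomial iteration takes a number of steps logarithmic in that bound. They report that it is unstable, and adopt a rational iteration implemented by QR. Coupled Newton iterations for matrix roots are classical, and their usual stability theory concerns perturbations near the limit \cite{fm}. Yeon, Damelin and Werman \cite{ydw} prove exponential convergence of composite polynomials for scalar functions with fractional-power singularities.

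\paragraph{Efficient and stable matrix functions.}
For the polar factor, Polar Express \cite{pe} optimizes compositions of odd polynomials. Gram Newton--Schulz, as described in \cite{dion3}, iterates on a Gram matrix and restarts to control rounding. Polar Switch \cite{switch} numerically optimizes chains of squarings between such restarts. Our steps use both of these ideas. Orthonormal bases of stacked matrices appear in QDWH \cite{qdwh}, and implicit quotients $XZ^{-1}$ in inverse-free eigensolvers \cite{bdg}. Nakatsukasa and Higham \cite{nh} prove backward stability of polar iterations. Shah \cite{shah} diagonalizes Hermitian matrices with nearly optimal precision. This offers another route to $P(G)$, through spectral bisection rather than a fixed list of products. Resolvent integrals for matrix powers are evaluated by linear solves in \cite{hht}. Our dyadic perturbation argument follows the method used for operator H\"older functions \cite{ap}.

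\section{Conclusion}

Every real spectral power $US^pV^\top$ with $0<p<1$ can be computed from matrix products alone at an asymptotic price of one product and one bit of working precision per bit of backward accuracy. Neither price can be lowered. It remains to determine the true second-order term in the product count, and to learn whether short, numerically tuned versions of Algorithm~\ref{algo} are useful in training.

\appendix
\section{Appendix}
\subsection{Proofs}

Lemmas~\ref{nogo} and~\ref{frame} come first, followed by Theorem~\ref{stability}. The constructions of Section~3 then yield Theorem~\ref{step}, and the two key facts together yield Theorem~\ref{main}. The results of Section~4 come last.

\begin{proof}[Proof of Lemma~\ref{nogo}]
By continuity, $f(y^p,y)=y^p$ on $(0,1]$. If $p$ is irrational, the functions $y^{ip+j}$ for integers $i,j\ge0$ have distinct exponents and are linearly independent. Then $f(x,y)=x$, so $x_k=y$ for all $k$, a contradiction.

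So $p=a/b$. The fixed point criterion in the appendix of \cite{ds} states that, for coprime $a,b$, the identity $f(y^{a/b},y)=y^{a/b}$ on $(0,1]$ forces $f=x+(y^a-x^b)g$ for a polynomial $g$. Let $K$ bound $|g|$ on $[-1,1]\times[0,1]$. Then $|f(x,y)-x|\le2Ky^a$ whenever $|x|\le y^p\le1$.

Take $y=cN^{-1/(a-p)}$, with $c>0$ independent of $N$ and so small that $y\le y^p/4$ and $2KNy^a\le y^p/4$. By induction, $|x_k|\le y+2Kky^a\le y^p/2$ for $k\le N$. Hence $|x_N|^{1/p}\le y/2$, and the backward error is at least $y/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{frame}]
The columns of $N_t(W)$ are orthonormal by its definition, and the quotient of its blocks is $X(tZ)^{-1}=G/(ts)$. Substituting $G=sXZ^{-1}$ in \eqref{integral} gives
\[ R_{s\tau}(G)=s^{-1}X(X^\top X+\tau^2Z^\top Z)^{-1}Z^\top . \]
If $W^\top W=I$, then $Z^\top Z=I-X^\top X$. Multiply by $c_ps^{1+p}\tau^p$ and integrate over $t\le\tau\le1$.
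\end{proof}

For Theorem~\ref{stability} we pass to the symmetric matrix $\widehat G=\left(\begin{smallmatrix}0&G\\G^\top&0\end{smallmatrix}\right)$, which has the same norm as $G$. Applying an odd function to $\widehat G$ applies it to the singular values of $G$. In particular, $\widehat{R_\tau(G)}$ is the entrywise real part of $(\widehat G-i\tau)^{-1}$.

\begin{lemma}[Graphs and resolvents]\label{graph}
We have $\dist_s(G,G')=s\norm{(\widehat G-is)^{-1}-(\widehat{G'}-is)^{-1}}$. If $W$ and $W'$ represent $G$ and $G'$ at scale $s$, and $W^\top W=I$, then $\dist_s(G,G')\le\norm{W-W'}$.
\end{lemma}

\begin{proof}
Let $\Pi=\Pi_s(G)=[G;sI](G^\top G+s^2I)^{-1}[G;sI]^\top$, with blocks $\Pi_{jk}$, and let $\Pi'=\Pi_s(G')$. Then
\[ s(\widehat G-is)^{-1}=s(\widehat G+is)(\widehat G^2+s^2)^{-1}
=\begin{pmatrix}i(I-\Pi_{11})&\Pi_{12}\\ \Pi_{21}&i\Pi_{22}\end{pmatrix}. \]
The difference of these expressions for $G$ and $G'$ is $\operatorname{diag}(I,iI)\,(\Pi-\Pi')\operatorname{diag}(-iI,I)$, which proves the first claim. The two projectors have equal rank, so
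\[ \norm{\Pi-\Pi'}=\norm{(I-\Pi')\Pi}=\norm{(I-\Pi')W}=\norm{(I-\Pi')(W-W')}\le\norm{W-W'}.\qedhere \]
\end{proof}

We write $\one_{|B|\ge b}$ for the spectral projector of a symmetric matrix $B$ onto its eigenvalues of modulus at least $b$.

\begin{lemma}[Backward error criterion]\label{criterion}
Let $r=1/p$, $Q(x)=\sgn(x)|x|^r$ and $0<\mu\le1/2$. Let $B$ and $\Delta$ be symmetric, with $\norm B\le1$, $\norm\Delta\le\mu$, and
\[ \norm{\one_{|B|\ge b}\,\Delta}\le\mu^rb^{1-r}\qquad\text{for all }b\ge\mu . \]
Then $\norm{Q(B+\Delta)-Q(B)}=O(\mu^r\log(1/\mu))$.
\end{lemma}

\begin{proof}
Put $B'=B+\Delta$. We first transfer the hypothesis from $B$ to $B'$. Let $b\ge4\mu$, $E=\one_{|B'|\ge b}$ and $F=I-\one_{|B|\ge b/2}$. From $E\Delta F=B'EF-EFB$ we get $\norm{E\Delta}\ge b\norm{EF}-\frac b2\norm{EF}$. Therefore
\[ \norm{E\Delta}\le\norm{EF}\norm\Delta+\norm{(I-F)\Delta}\le\frac{2\mu}b\norm{E\Delta}+\mu^r(b/2)^{1-r}. \]
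Since $2\mu/b\le1/2$, this gives
\begin{equation}\label{transfer}
\norm{E\Delta}\le2^r\mu^rb^{1-r}.
\end{equation}

Fix a smooth $\omega:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. The function $\psi(x)=Q(x)(\omega(x/2)-\omega(x))$ is smooth, has compact support, and vanishes on $[-1,1]$. Write $\psi(x)=\int\check\psi(\xi)e^{i\xi x}d\xi$. Duhamel's formula gives $\psi(B'/b)-\psi(B/b)=\mathcal T(\Delta)$, where
\[ \mathcal T(M)=\int\check\psi(\xi)\frac{i\xi}b\int_0^1e^{i\xi zB'/b}\,M\,e^{i\xi(1-z)B/b}\,dz\,d\xi,\qquad\norm{\mathcal T(M)}=O(\norm M/b). \]
In eigenbases of $B'$ and $B$, the map $\mathcal T$ multiplies the entry belonging to eigenvalues $x',x$ by $b^{-1}\int_0^1\psi'((zx'+(1-z)x)/b)\,dz$. This is zero if $|x'|,|x|<b$. Hence
\[ \mathcal T(\Delta)=\mathcal T\big(E\Delta+(I-E)\Delta\,\one_{|B|\ge b}\big). \]
By \eqref{transfer}, the hypothesis and the symmetry of $\Delta$,
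\begin{equation}\label{dyadic}
b^r\norm{\psi(B'/b)-\psi(B/b)}=O(\mu^r).
\end{equation}
Let $b_j=2^{j+2}\mu$, and let $L=O(\log(1/\mu))$ be the first $j\ge0$ with $b_j\ge2$. On $[-2,2]$, which contains both spectra,
\[ Q(x)=Q(x)\omega(x/b_0)+\sum_{0\le j<L}b_j^r\psi(x/b_j). \]
The first term is bounded by $(8\mu)^r$, and \eqref{dyadic} applies to each of the others.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{stability}]
Put $H_k=\widehat{G_k}$, $\rho_k(\tau)=(H_k-i\tau)^{-1}$, $B=\widehat{P(G)}$ and $\Delta=\widehat Y-B$. We treat two cases together: either $a\in[\eta,1]$ and $\chi=\one_{|H_0|\ge a}$, or $a=\eta$ and $\chi=I$. We claim that
\begin{equation}\label{weighted}
\norm{\chi\Delta}=O(\eta a^{p-1}).
\end{equation}
In both cases $\norm{\chi\rho_0(\tau)}\le1/\max(a,\tau)$ for $\tau\ge\eta$.

Fix $l<J$ and $\tau\in[s_{l+1},s_l]$. For $k<l$ we have $\eta\le\tau\le s_k\le1$. The resolvent identity, used at $\tau$ and at $s_k$, gives
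\[ \rho_{k+1}(\tau)-\rho_k(\tau)=\big[\rho_k(\tau)(H_k-is_k)\big]\,\big[\rho_{k+1}(s_k)-\rho_k(s_k)\big]\,\big[(H_{k+1}-is_k)\rho_{k+1}(\tau)\big]. \]
The first bracket equals $I+i(\tau-s_k)\rho_k(\tau)$. The second has norm at most $\gamma s_k^{-1-p}$ by Lemma~\ref{graph}. The third has norm at most $s_k/\tau$. So the numbers $e_k=\norm{\chi(\rho_k(\tau)-\rho_0(\tau))}$ satisfy $e_0=0$ and
\[ e_{k+1}\le e_k+\big(1+s_k\norm{\chi\rho_k(\tau)}\big)\frac{\gamma s_k^{-p}}\tau
\le\Big(1+\frac\gamma\tau\Big)e_k+\frac\gamma{\tau^{1+p}}+\frac\gamma{\tau\max(a,\tau)} . \]
Since $(1+\gamma/\tau)^n\le(1+n^{-2})^n\le2$, we obtain
\[ \tau^p\norm{\chi(\rho_l(\tau)-\rho_0(\tau))}\le2n\gamma\Big(\frac1\tau+\frac{\tau^{p-1}}{\max(a,\tau)}\Big). \]
The right side does not depend on $l$. Its integral over $[\eta,1]$ is at most
\[ 2n\gamma\Big(n\ln2+\frac{a^{p-1}}{p(1-p)}\Big)=O(\eta a^{p-1}). \]
As $\chi$ is real, taking real parts shows that replacing every $G_l$ by $G$ in \eqref{sum} contributes $O(\eta a^{p-1})$ to $\chi\Delta$.

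The omitted part $P_{[0,\eta]}(G)$ contributes at most $c_p\int_0^\eta\tau^p\norm{\chi\rho_0(\tau)}\,d\tau$. This is $O(\eta^{1+p}/a)$ in the first case and $O(\eta^p)$ in the second, hence $O(\eta a^{p-1})$ in both. The error allowed in \eqref{sum} is $\eta\le\eta a^{p-1}$. This proves \eqref{weighted}.

Now $|B|=|H_0|^p$. So \eqref{weighted}, with $b=a^p$, gives the hypotheses of Lemma~\ref{criterion} for $\mu=C_1\eta^p$ and a large enough constant $C_1\ge1$; for $b>1$ the projector is zero. Since $Q(B)=\widehat G$ and $Q(\widehat Y)=\widehat{P^{-1}(Y)}$, the lemma gives $\norm{P^{-1}(Y)-G}=O(n\eta)$.
\end{proof}

We turn to the construction, where we use three rules for loss.
\begin{enumerate}
\item[(a)] Losses multiply under composition. Indeed, if the first program has loss $K_1$, apply the guarantee of the second with $K_1\delta$ in place of $\delta$. Programs run side by side have the largest of their losses, when a tuple is measured by its largest norm.
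\item[(b)] Suppose that the exact operands have norm at most $B\ge2$ and that the coefficients are at most $B$ in modulus. Then a product has loss $O(B^2)$. A linear combination of $r$ terms, accumulated one term at a time, has loss $(rB)^{O(1)}$, since the error in its partial sums obeys $e_{j+1}\le(1+\delta)e_j+O(rB^2\delta)$.
\item[(c)] Consequently, a program of depth $D$ whose exact intermediate values and coefficients are bounded by a constant has loss $2^{O(D)}$.
\end{enumerate}
These rules use only the triangle inequality and submultiplicativity. They do not require the errors to be symmetric or to commute with anything.

\begin{proof}[Proof of Lemma~\ref{regular}]
After an affine change of variable, $\mathcal I=[-1,1]$. Jackson's theorem \cite[Chapter~4]{cheney} states that for $D\ge n$ some polynomial $q$ of degree at most $D$ satisfies
\[ \norm{g-q}_\infty\le\Big(\frac{\pi}{2(D-n+2)}\Big)^n\norm{g^{(n)}}_\infty . \]
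For a suitable $D=O(n)$ this is at most $4^{-n}$. So it suffices to compute $q$, whose Chebyshev coefficients are $O(1)$.

Let $h=\lceil\sqrt{D+1}\rceil$. For $0<i<h$ and $j\ge1$ we have $T_{jh+i}=2T_iT_{jh}-T_{(j-1)h+(h-i)}$. Applying this identity repeatedly gives
\[ q=\sum_{0\le j<h}\Big(\sum_{0\le i<h}q_{ij}T_i\Big)T_{jh},\qquad|q_{ij}|\le n^{O(1)} . \]
Compute $T_i(A)$ for $i\le h$ from $T_{2i}=2T_i^2-1$ and $T_{2i+1}=2T_iT_{i+1}-T_1$. Compute $T_{jh}(A)=T_j(T_h(A))$ in the same way. This takes $O(h)$ products in depth $O(\log h)$, and all exact values have norm at most $1$. By (c) the loss is $n^{O(1)}$. The displayed sum takes $h$ more products and $O(h^2)$ linear combinations, with loss $n^{O(1)}$ by (a) and (b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{powers}]
Every exact intermediate matrix below is a function of $A$, so we describe it by its value at an eigenvalue $a\in[4^{-m}/2,2]$.

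\emph{Exponentials.} Let $M$ be symmetric with $\norm M\le B$, where $1\le B=O(m+\log n)$, and put $j=\lceil\log_2B\rceil$. Then
\[ e^M=e^B\big(\exp(2^{-j}(M-BI))\big)^{2^j}. \]
Lemma~\ref{regular} on $[-2,0]$ computes the inner exponential, and the $j$ squarings involve exact values of norm at most $1$. So $e^M$ costs $O(\sqrt n)$ products, with loss $(2^mn)^{O(1)}$.

\emph{A rough logarithm.} Run \eqref{logistic} from $x_0=a/4\le1/2$. The map sends $[0,1]$ into $[0,1-1/n]$. It preserves $[1/n,1-1/n]$, because $\lambda(1-1/n)\ge2$. Let $j_*$ be the first index with $x_j\ge1/n$. For $j<j_*$ we have $x_{j+1}\ge2x_j$. Hence $\sum_{j<j_*}x_j\le2/n$, and $\prod_{j<j_*}(1-x_j)\in[1/2,1]$. Since $x_{j_*}$ is $\lambda^{j_*}x_0$ times this product,
\[ 1/n\le\lambda^{j_*}x_0\le2,\qquad\text{and so}\qquad j_*\ln\lambda=\ln(1/a)+O(\log n). \]
As $\ln\lambda=\ln4-O(1/n)$ and $m\le n$, the upper bound also gives $j_*\le m'$ for an integer $m'=m+O(1)$ independent of $a$.

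Put $r=\lceil2\log_2n\rceil$ and $z_j=(1-x_j)^{2^r}\in[0,1]$. For $j\ge j_*$ we have $z_j\le e^{-n}\le1/n$. For $j<j_*-r$ we have $x_j\le2^{-r}/n$, so $z_j\ge1-1/n$. Thus $z_j$ is within $1/n$ of the indicator of $j<j_*$, except on at most $r$ consecutive indices. We sample it only at multiples of $h=\lceil\sqrt m\rceil$:
\[ L_1=h\ln\lambda\sum_{0\le ih\le m'}z_{ih}=j_*\ln\lambda+O(h+r). \]
So $|L_1-\ln(1/a)|\le R$ for a number $R=O(\sqrt m+\log n)$ independent of $a$. The orbit costs $m'$ products, and the sampled $z_j$ cost $O(\sqrt m\log n)$. They form a program of depth $O(m+\log n)$ with bounded values. By (a)--(c), $L_1$ is computed with loss $(2^mn)^{O(1)}$.

\emph{A logarithm with bounded error.} Compute $a'=ae^{L_1-R}\in[e^{-2R},1]$, and then
\[ L_2=\ln2\sum_{j=0}^{\lceil3R\rceil}(1-a')^{2^j}=\ln(1/a')+O(1). \]
To see the last equality, note that a term with $2^ja'\le1$ is within $2^ja'$ of $1$, that any other term is at most $e^{-2^ja'}$, and that $\log_2(1/a')\le3R$. The sum costs $O(R)$ products and has loss $2^{O(R)}$. Put $L=L_1-R+L_2$. Then $|L|=O(m+\log n)$, and $ae^L=a'e^{L_2}$ lies in a fixed compact subinterval of $(0,\infty)$.

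\emph{The powers.} For $\beta\in\{1/2,\alpha\}$ we have the exact identity
\[ a^{-\beta}=e^{\beta L}(ae^L)^{-\beta}. \]
Lemma~\ref{regular} computes the last factor from $ae^L$. In total there is a bounded number of stages, each with $O(n)$ linear combinations and loss $(2^mn)^{O(1)}$. Apart from the computation of $L_1$, they use $O(\sqrt n)$ products.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{split}]
We use an Ehrenpreis cutoff. Let $\theta$ be the indicator of $[1/4,\infty)$ convolved with $n+1$ uniform densities on $[0,\frac1{4(n+1)}]$. Then $\theta\in C^n$ vanishes for $v\le1/4$, equals $1$ for $v\ge1/2$, and satisfies $|\theta^{(j)}|\le(8(n+1))^j$ for $j\le n$. Define
\[ F_-(v)=c_p\int_0^1\frac{\tau^p\,d\tau}{v+\tau^2(1-v)},\qquad F_+(v)=c_p\int_1^\infty\frac{\tau^p\,d\tau}{v+\tau^2(1-v)} . \]
The denominator equals both $1-(1-v)(1-\tau^2)$ and $\tau^2(1-v(1-\tau^{-2}))$. So $F_-$ is analytic for $|1-v|<1$, and $F_+$ is analytic for $|v|<1$. By the Leibniz rule, the functions
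\[ g_1=(1-\theta)F_+-\theta F_-,\qquad g_2(v)=\theta(v)v^{-\alpha},\qquad g_3(v)=(1-\theta(v))(1-v)^{\alpha-1} \]
are regular on $[0,1]$. Here each product is taken to be zero where its cutoff vanishes.

By continuity it suffices to prove \eqref{splitting} for $0<v<1$. There $F_-+F_+=w$, where $w(v)=v^{-\alpha}(1-v)^{\alpha-1}$. Hence $F_+=g_1+\theta w$. Put $v'=v/a$, so that $1-v'=t^2(1-v)/a$. Rescaling $\tau$ by $t$ in the integral over $[t,\infty)$ gives
\[ f_t(v)=t^{1+p}a^{-1}F_+(v')-F_+(v). \]
Since $2\alpha=1-p$, we also have $t^{1+p}a^{-1}w(v')=w(v)$. Therefore
\[ f_t(v)=t^{1+p}a^{-1}g_1(v')-g_1(v)+(\theta(v')-\theta(v))\,w(v). \]
If $\theta(v)\ne0$, then $v>1/4$, and $t\le1/2$ gives $v'>4/7$ and $\theta(v')=1$. So in all cases $\theta(v')-\theta(v)=\theta(v')(1-\theta(v))$. As $v^{-\alpha}=a^{-\alpha}(v')^{-\alpha}$, the last term equals $a^{-\alpha}g_2(v')g_3(v)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{step}]
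Form $M=X^\top X$ and $A=M+t^2Z^\top Z$. If $\frac12I\preceq W^\top W\preceq2I$, then $A$ has spectrum in $[t^2/2,2]$. Lemma~\ref{powers} supplies $A^{-1/2}$ and $A^{-\alpha}$, and two more products give $N_t(W)$.

For the second output, form $A^{-1}=(A^{-1/2})^2$ and $M'=MA^{-1}$, and return
\[ X\big(t^{1+p}A^{-1}g_1(M')-g_1(M)+A^{-\alpha}g_2(M')g_3(M)\big)Z^\top, \]
evaluating each $g_i$ by Lemma~\ref{regular}. If $W^\top W=I$, then $A=M+t^2(I-M)$. So $M$ and $M'$ are symmetric with spectrum in $[0,1]$, and the expression equals $D_t(W)$ by Lemma~\ref{split}. Outside the subroutines there are $O(1)$ operations, on exact values of norm $2^{O(m)}$. Rules (a) and (b) give the stated loss. Measuring $W$ as one matrix rather than as two blocks changes only a constant factor.

Finally, $P_{[1,\infty]}(G)=Gg_0(G^\top G)$ with $g_0(x)=c_p\int_1^\infty\tau^p(x+\tau^2)^{-1}d\tau$. Both $g_0$ and $(1+x)^{-1/2}$ are analytic near $[0,1]$, so Lemma~\ref{regular} gives the last claim.
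\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
We analyze Algorithm~\ref{algo} with a large parameter $n$. Let $\ell_k,m_k,t_k$ be the values of $\ell,m,t$ used in step $k$, for $0\le k<J$. Put $\ell_J=n$ and $s_k=2^{-\ell_k}$.

\emph{Cost.} We have $\sum_km_k=n$ and $m_k\ge1$, so $J\le n$. Except possibly at the last step, $\ell_{k+1}\ge(1+\frac p{2C_0})\ell_k$. Hence $J=O(\log n)$ and $\sum_k\sqrt{m_k}\le\sum_k(1+\sqrt{\ell_k})=O(\sqrt n)$. By Theorem~\ref{step}, the algorithm uses $n+O(\sqrt n\log n)$ products and $O(n\log n)$ linear combinations. In exact arithmetic, the lower block of $W$ is always a polynomial in $G^\top G$, while the upper block and $Y$ are $G$ times such polynomials. So the output is $Uq(S)V^\top$ with $q$ odd.

\emph{Rounding level.} Let $\eta=2^{-n}$ and $\gamma=\eta/n^2$, and put
\[ K_k=(2n)^{C_0}s_k^{-p/2},\qquad u=\frac\gamma{2(2n)^{2C_0}} . \]
The $K_k$ increase with $k$. By the choice of $m_k$, step $k$ has loss at most $(2^{m_k}n)^{C_0}\le K_k$. The initialization has loss at most $K_0$. For large $n$,
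\begin{equation}\label{budget}
u\ge4^{-n},\qquad 2K_k^2u=\gamma s_k^{-p}\le1/4 .
\end{equation}
Consider any run at rounding level $u$, and let $\widetilde W_k$ be the computed value of $W$ after $k$ steps.

\emph{The matrices $G_k$.} We construct matrices $G_k$, and matrices $W_k$ with orthonormal columns, such that $W_k$ represents $G_k$ at scale $s_k$ and
\begin{equation}\label{invariant}
\norm{\widetilde W_k-W_k}\le K_ku .
\end{equation}
Start with $G_0=G$ and $W_0=[G;I](I+G^\top G)^{-1/2}$. Given $W_k$, choose $W_k'$ within $u$ of $\widetilde W_k$ with invertible lower block. This is possible because invertible matrices are dense. Let $G_{k+1}$ be the matrix that $W_k'$ represents at scale $s_k$, and put $W_{k+1}=N_{t_k}(W_k')$. By Lemma~\ref{frame}, $W_{k+1}$ has orthonormal columns and represents $G_{k+1}$ at scale $s_{k+1}$.

By \eqref{budget} and \eqref{invariant}, $\norm{W_k'-W_k}\le\gamma s_k^{-p}\le1/4$. So the singular values of $W_k'$ lie in $[3/4,5/4]$. Part~1 of Theorem~\ref{step}, applied at $W_k'$ with $\delta=u$, gives \eqref{invariant} for $k+1$. Lemma~\ref{graph} gives
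\[ \dist_{s_k}(G_k,G_{k+1})\le\gamma s_k^{-p}. \]

\emph{The output.} Apply part~2 of Theorem~\ref{step} at $W_k$ with $\delta=K_ku$, which is admissible by \eqref{budget}. The computed second output $\widetilde D_k$ is within $K_k^2u$ of $D_{t_k}(W_k)$. By Lemma~\ref{frame},
\[ \norm{s_k^p\widetilde D_k-P_{[s_{k+1},s_k]}(G_k)}\le s_k^pK_k^2u=\gamma/2 . \]
The initial value of $Y$ has error at most $K_0u\le\gamma/2$. We have $\norm{P_{[1,\infty]}(G)}\le1$, and $\norm{R_\tau(G_k)}\le1/(2\tau)$ whatever $G_k$ is. So the norms of the exact terms sum to $O(1)$, and the $J$ additions contribute a further error $O(Ju)$. The total error is $O(n\gamma)\le\eta$, which is \eqref{sum}.

Theorem~\ref{stability} now bounds the backward error by $O(n2^{-n})$, at rounding level $u=2^{-n}n^{-O(1)}$. Replacing the parameter $n$ by $n+\lceil2\log_2n\rceil$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{perturb}]
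After transposing we may assume $d_1\ge d_2$. Put $G'=G+E$ and $e=\norm E$. Using $R_\tau(G')=(G'G'^\top+\tau^2I)^{-1}G'$, we find
\[ R_\tau(G')-R_\tau(G)=\tau^2(G'G'^\top+\tau^2I)^{-1}E\,(G^\top G+\tau^2I)^{-1}-R_\tau(G')E^\top R_\tau(G). \]
Since $\norm{R_\tau(\cdot)}\le1/(2\tau)$, this difference has norm at most $\min(1/\tau,\,2e/\tau^2)$. Integration against $\tau^p$ gives $O(e^p)$, which suffices if $\sigma\le2e$.

If $\sigma>2e$, then $\norm{R_\tau(G)}\le(\sigma^2+\tau^2)^{-1/2}$ and $\norm{R_\tau(G')}\le2(\sigma^2+\tau^2)^{-1/2}$. So the difference has norm at most $3e/(\sigma^2+\tau^2)$, and integration gives $O(e\sigma^{p-1})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Delete all operations on which the output does not depend. Let $E_{11}$ be the matrix with a single $1$ in the top-left corner, and let $q(y)$ be the top-left entry of the exact output on $yE_{11}$. A product at most doubles the largest degree, so $q$ is a polynomial of degree at most $D=2^M$. The exact run is admissible, so Lemma~\ref{perturb} gives $|q(y)-\sgn(y)|y|^p|\le\varepsilon$ on $[-1,1]$, where $\varepsilon=C_22^{-pn}$ for a constant $C_2$. For large $n$ we have $\varepsilon\le1/3$.

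The function $T(\phi)=q(\sin\phi)$ is a trigonometric polynomial of degree at most $D$. Every such polynomial satisfies the Nikolskii--Stechkin inequality $\norm{T'}_\infty\le\frac D2\norm{T(\cdot+\pi/D)-T}_\infty$ \cite[\S4.8]{timan}. Hence
\[ \norm{T'}_\infty\le D\big(\varepsilon+(\pi/D)^p\big). \]
On the other hand, $\phi_0=\arcsin((3\varepsilon)^{1/p})$ satisfies $T(\phi_0)-T(0)\ge\varepsilon$ and $\phi_0\le2(3\varepsilon)^{1/p}$. So $\norm{T'}_\infty=\Omega(\varepsilon^{1-1/p})$. In terms of $x=D\varepsilon^{1/p}$, the two bounds give $x+x^{1-p}=\Omega(1)$. Therefore
\[ M\ge\tfrac1p\log_2(1/\varepsilon)-O(1)=n-O(1). \]

In particular, the program contains an operation other than a transpose. On the input $E_{11}$, the adversary may leave all operations exact, producing an output $Y$. It may instead multiply the result of the last such operation by $1+u$, producing $(1+u)Y$. Both outputs have backward error at most $\eta=2^{-n}$, so
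\[ \norm{P^{-1}(Y)}\ge1-\eta,\qquad(1+u)^{1/p}\norm{P^{-1}(Y)}\le1+\eta . \]
It follows that $1+u\le(1+\eta)/(1-\eta)\le1+4\eta$.
\end{proof}

\end{document}
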